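\documentclass{amsart}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal M}
\newcommand{\Cau}{\mathcal C}
\newcommand{\E}{\mathcal E}
\newcommand{\HH}{\mathcal H}

\begin{document}

\noindent{\bf The Sharp Exponential Rate for Recovering Shapley Values from $k$ Exact Anchors in
Bernoulli Product Games}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent{\bf Abstract}

In the game \(T(S)=1-\prod_{j\in S}(1-p_j)\) of a network of independent devices, the Shapley value
of one player, an \emph{anchor}, carries information about the values of the others. We ask how much
information \(k\) anchors carry when the rest of the network, including its size, is unknown. The
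anchors have distinct probabilities \(a_1,\dots,a_k\in(0,1]\) and their values are given exactly. The
value of a further player with probability \(x\in(0,1]\) is to be predicted. We prove that the
smallest possible worst-case relative error is, within a factor \(O(k^4)\) in either direction,
\[
e^{-8Gk/\pi}\prod_{j=1}^k\frac{|x-a_j|}{(1+\sqrt{1-x})^2},
\]
where \(G=0.9159\ldots\) is Catalan's constant. The estimate is uniform in \(a_1,\dots,a_k\) and \(x\).
Revealing the number of players and any fixed number of the first power sums \(\sum_jp_j^m\) changes
only the polynomial factor.

Since \(e^{8G/\pi}\approx10.30\), each anchor is asymptotically worth at least one decimal digit,
wherever it is placed. For the best placement, the error over all \(x\) is \(e^{-16Gk/\pi}\approx
106.2^{-k}\) up to a polynomial factor, about two digits per anchor. Every network with at least
\(k\) distinct positive probabilities contains anchors that are this good for its own players. The
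optimal rule is nonlinear, and we do not claim that it is efficient. We also give an explicit linear
rule with relative error at most \(8(k+1)^2e^{-8Gk/\pi}\) on these anchors, and show that every
affine rule is exponentially worse than the optimal one.

\bigskip
\noindent{\it ACM:} G.1.2, G.3.

\section{Known methods for product games and the existing research gap}\label{sec:intro}

\subsection{The game and its Shapley value}

A \emph{network} is a finite list of probabilities \(p_j\in[0,1]\). Device \(j\) is active with
probability \(p_j\), independently of the others, and \(T(S)=1-\prod_{j\in S}(1-p_j)\) is the
probability that \(S\) contains an active device. By the multilinear extension of Owen (1972), the
value of Shapley (1953) is
\begin{equation}\label{eq:owen}
\phi_i=p_i\int_0^1\prod_{j\ne i}(1-p_jt)\,dt .
\end{equation}
The product game \(\prod_{j\in S}u_j\) with \(u_j=1-p_j\in[0,1]\) has the values \(-\phi_i\), so our
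results apply to it as well.

Mohammadi et al.\ (2026) evaluate \eqref{eq:owen} by Gauss--Legendre quadrature with a certified
number of nodes. Wei and Wei (2025) compute one value exactly and propagate it to the other players.
Their correction term is an integral over the remaining devices, which they estimate from a few power
sums of the \(p_j\).

\subsection{Existing gaps and scope of this study}\label{sec:scope}

\paragraph{1. The gap.}
Wei and Wei also suggest using \(k\) anchors, each player being served by the nearest one. This
reduces the largest distance to an anchor, which is a factor in their error bound, to order \(1/k\).
It leaves a more basic question open: \emph{how accurately do \(k\) Shapley values, on their own,
determine another one?} The question arises, for example, when an operator knows the risk shares of
its own devices but cannot see the rest of the network.

\medskip
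\paragraph{2. The problem.}
Fix \(k\ge1\). Players \(1,\dots,k\) are the \emph{anchors}, with pairwise distinct probabilities
\(a_1,\dots,a_k\in(0,1]\). Player \(0\) is the \emph{target}, with probability \(x\in(0,1]\). All
other players are \emph{hidden}. Their number, possibly zero, and their probabilities are arbitrary.
A \emph{rule} is any function \(F:\mathbb R^k\to\mathbb R\), which may depend on \(a=(a_1,\dots,a_k)\)
and \(x\). We study
\[
\E(a,x)=\inf_F\ \sup_{\text{hidden players}}\frac{|F(\phi_1,\dots,\phi_k)-\phi_0|}{\phi_0}.
\]

\medskip
\paragraph{3. Scope of this study.}
Let \(G=\sum_{m\ge0}(-1)^m(2m+1)^{-2}\), and put
\[
\gamma=\frac{8G}{\pi}=2.3324\ldots,\qquad
\Omega(a,x)=\prod_{j=1}^k\frac{|x-a_j|}{(1+\sqrt{1-x})^2}\le1 .
\]
We prove the following.
\begin{itemize}
\item \(\E(a,x)\) equals \(e^{-\gamma k}\Omega(a,x)\) within a factor \(O(k^4)\)
(Theorem~\ref{thm:main}).
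\item The least number of anchors that gives relative accuracy \(\varepsilon\) for all targets is
\(\frac{\pi}{16G}\log\frac1\varepsilon+O(\log\log\frac1\varepsilon)\) (Theorem~\ref{thm:design}).
\item An explicit linear rule has relative error at most \(2(k+1)\Omega(a,x)\). For
\(x\notin\{a_1,\dots,a_k\}\), every affine rule misses the optimum by a factor exponential in \(k\)
(Theorem~\ref{thm:linear}).
\end{itemize}
None of the bounds depends on the size of the network or on \(\sum_jp_j\).

\subsection*{Organization of the Paper}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:moment} turns the problem into a
moment problem for real-rooted polynomials. Section~\ref{sec:error} proves the upper and lower
bounds. Section~\ref{sec:choice} treats the placement of the anchors and the linear rule, and
Section~\ref{sec:examples} gives examples. Appendix~I proves a factorization lemma that the upper
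bound uses twice.

\section{Related work: Shapley values from partial information}\label{sec:related}

\subsection{Cooperative games}

Exact recursions from one value to the next exist for airport games (Littlechild and Owen 1973) and
for nearest-neighbour data valuation (Jia et al.\ 2019). Bennett et al.\ (2020) construct weighted
voting games that approximately match the Shapley indices of a given subset of the voters. They do
not seek to predict the remaining indices. Wu et al.\ (2026) find the exact range of a player's value
in a coverage game, given the number of players and three average marginal contributions of that
same player. Uribarri and Matakos (2026) prove lower bounds for algorithms that query coalition
values. In our problem the data are the Shapley values of \emph{other} players.

\subsection{Moment matching and analytic tools}

Two sums of independent Bernoulli variables with parameters in \([0,\frac12]\) are exponentially
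close in \(k\) if their first \(k\) moments agree (Daskalakis and Papadimitriou 2015). Diakonikolas,
Kane, and Stewart (2015, Appendix~B) exhibit two Bernoulli sums with \(k\) equal moments at total
variation distance at least \(4^{-k}\). These are the closest analogues of our two bounds. Anchors
supply different data, namely moments on \([0,1]\) of the generating function.

Reducing a minimax error to pairs of indistinguishable inputs is standard in optimal recovery
(Micchelli and Rivlin 1977). Lemma~\ref{lem:factor} is a form of the factorization of generalized
Nevanlinna functions (Derkach, Hassi, and de Snoo 1999; Dijksma et al.\ 2000). We also use the
Kolmogorov--Smirnov estimate for functions with positive real part (Duren 1970), the Hermite--Biehler
construction of real-rooted polynomials, Bernstein--Szeg\H o polynomials (Szeg\H o 1975), and weighted
Fekete points (Saff and Totik 1997). The forms needed here are proved below.

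\subsection{Position of this work}

We have found no earlier lower bound for recovery from anchors, and no upper bound that decays
exponentially in their number uniformly over networks. The main new step is
Proposition~\ref{prop:majorant}, which exploits the fact that numbers of devices are integers.

\section{From the anchor values to a moment problem}\label{sec:moment}

\subsection{An identity for \(k\) anchors}

Let \(\HH\) be the set of finite products \(H(t)=\prod_j(1-p_jt)\) with \(p_j\in[0,1]\).
Equivalently, \(\HH\) consists of the polynomials with \(H(0)=1\) whose zeros all lie in
\([1,\infty)\). We call \(\sigma=\sum_jp_j\) the \emph{total} of \(H\). On \([0,1]\) we have
\((1-t)^p\le1-pt\le e^{-pt}\), and hence
\begin{equation}\label{eq:size}
0\le H(t)\le e^{-\sigma t},\qquad \frac1{1+\sigma}\le\int_0^1H(t)\,dt\le\frac1\sigma .
\end{equation}
Put \(W(t)=\prod_{j=1}^k(1-a_jt)\). If \(H\) is the product over the hidden players, \eqref{eq:owen}
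reads
\begin{equation}\label{eq:values}
\phi_0=x\int_0^1HW\,dt,\qquad
\phi_j=a_j\int_0^1H\,(1-xt)\frac{W}{1-a_jt}\,dt\quad(1\le j\le k).
\end{equation}
For \(0<y\le1\) define
\[
\rho(y)=\frac{(1+\sqrt{1-y})^2}{y},\qquad\text{so that}\qquad |W(1/x)|=\Omega(a,x)\,\rho(x)^k .
\]

\begin{lemma}\label{lem:reduce}
Let \(H_1,H_2\in\HH\) and \(D=H_1-H_2\). The two networks have the same anchor values if and only if
\begin{equation}\label{eq:orth}
\int_0^1(1-xt)\,D(t)\,t^m\,dt=0,\qquad m=0,\dots,k-1 .
\end{equation}
In that case the two target values differ by \(x\,\Omega(a,x)\,\rho(x)^k\,\bigl|\int_0^1D\,dt\bigr|\).
\end{lemma}

\begin{proof}
Evaluation at the points \(1/a_j\) shows that the \(k\) polynomials \(W/(1-a_jt)\) are linearly
independent. They therefore span the polynomials of degree less than \(k\), which gives the first
claim. By \eqref{eq:orth}, \(D\) is orthogonal to every polynomial of degree at most \(k\) that
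vanishes at \(1/x\). Thus
\begin{equation}\label{eq:repro}
\int_0^1DU\,dt=U(1/x)\int_0^1D\,dt\qquad(\deg U\le k).
\end{equation}
Taking \(U=W\) gives the second claim.
\end{proof}

\subsection{Auxiliary facts}

Norms are taken on \([0,1]\). Let \(T_d^*\) be the Chebyshev polynomial of degree \(d\) for
\([0,1]\), so that \(\|T_d^*\|_\infty=1\). For \(0<y\le1\) and \(\deg P\le d\), the explicit formula
and the extremal property of \(T_d^*\) give
\begin{equation}\label{eq:cheb}
T_d^*(1/y)=\tfrac12\bigl(\rho(y)^d+\rho(y)^{-d}\bigr),\qquad
|P(1/y)|\le\|P\|_\infty\,\rho(y)^d .
\end{equation}

Let \(d\alpha(y)=dy/(\pi\sqrt{y(1-y)})\) on \([0,1]\). Catalan's constant enters through the
substitution \(y=\sin^22v\):
\begin{equation}\label{eq:catalan}
\int\log\rho\,d\alpha=\frac8\pi\int_0^{\pi/4}\log\cot v\,dv=\gamma .
\end{equation}
The map \(\zeta(w)=(1+w)^2/(4w)\) sends \(0<|w|<1\) onto \(\mathbb C\setminus[0,1]\), and it sends the
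uniform measure on the unit circle to \(\alpha\). For \(y=\zeta(e^{i\theta})=\frac12(1+\cos\theta)\),
\begin{equation}\label{eq:jouk}
\zeta(w)-y=\frac{(1-we^{i\theta})(1-we^{-i\theta})}{4w}.
\end{equation}
Averaging over \(\theta\) gives
\begin{equation}\label{eq:pot}
\int\log|\zeta(w)-y|\,d\alpha(y)=-\log(4|w|),\qquad 0<|w|\le1 .
\end{equation}
In particular, \(\int\log|c-y|\,d\alpha(y)=-\log4\) for every \(c\in[0,1]\).

For a function \(f\) on \((1,\infty)\) we use the Mahler measure
\[
\M(f)=\exp\int\log|f(1/y)|\,d\alpha(y).
\]
It is multiplicative, and it is monotone in \(|f|\).

\begin{lemma}\label{lem:mahler}
For \(z\in\mathbb C\) we have \(\M(t-z)=|1+\sqrt{1-z}|^2\), where the root has nonnegative real part.
In particular \(\M(t)=4\) and \(\M(t-1)=1\). Every nonzero polynomial \(R\) satisfies
\(\|R\|_\infty\le\M(R)\).
\end{lemma}

\begin{proof}
The case \(z=0\) follows from \eqref{eq:pot}. Otherwise write \(1/z=\zeta(w)\) with \(0<|w|\le1\).
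Then \(\sqrt{1-z}=(1-w)/(1+w)\), and \eqref{eq:pot} gives \(\M(t-z)=|z/w|=4/|1+w|^2\), as claimed.
For \(t\in[0,1]\) put \(s=\sqrt{1-t}\in[0,1]\). Then
\[
|t-z|=|\sqrt{1-z}-s|\,|\sqrt{1-z}+s|\le|\sqrt{1-z}+1|^2 .
\]
Multiplying over the zeros of \(R\) proves the last statement.
\end{proof}

\begin{lemma}\label{lem:nik}
Let \(P\) be a real polynomial of degree at most \(d\), let \(\kappa=2(d+1)^2\), and let \(b\ge0\).
Then
\[
\|P\|_2^2\le2\kappa^b\int_0^1t^bP^2\,dt,\qquad
\|P\|_\infty^2\le\kappa^{b+1}\int_0^1t^bP^2\,dt .
\]
The same bounds hold with \((1-t)^b\) in place of \(t^b\).
\end{lemma}

\begin{proof}
The orthonormal Legendre polynomial of degree \(m\) on \([0,1]\) is bounded by \(\sqrt{2m+1}\). By
Cauchy--Schwarz, \(\|P\|_\infty^2\le\frac\kappa2\|P\|_2^2\). So \([0,1/\kappa]\) carries at most half
of \(\|P\|_2^2\), and on the rest of the interval \(t^b\ge\kappa^{-b}\). Both bounds follow, and the
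last statement follows by symmetry.
\end{proof}

For a finite measure \(\mu\) on \([0,1]\), write \(\Cau\mu(z)=\int(z-y)^{-1}d\mu(y)\). For a function
\(f\), write \(\Cau f\) for the transform of \(f\,dy\). The next lemma is proved in Appendix~I.

\begin{lemma}[Factorization]\label{lem:factor}
Let \(f\) be a bounded measurable real function on \([0,1]\), and let \(P\) be a real polynomial with
\(Pf\ge0\) and \(\int_0^1Pf\,dy>0\). There are a probability measure \(\mu\) on \([0,1]\) and a real
polynomial \(R\) with \(\deg R\le\deg P\) such that
\[
P\,\Cau f=R\,\Cau\mu\quad\text{on }\mathbb C\setminus[0,1],\qquad \int_0^1Pf\,dy=\int R\,d\mu .
\]
\end{lemma}

\section{Error analysis for the target value}\label{sec:error}

\subsection{A polynomial majorant for the difference of two networks}

Let \(H_1\ne H_2\) belong to \(\HH\), with totals \(\sigma_1,\sigma_2\), and let \(D=H_1-H_2\). By
Lemma~\ref{lem:mahler}, \(\M(H_1)=\M(H_2)=1\), but this does not bound \(\M(D)\). We therefore
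replace \(D\) by a polynomial with the same signs and a small Mahler measure.

\begin{proposition}\label{prop:majorant}
There are a real polynomial \(Q\) with \(\M(Q)\le4(\sigma_1+\sigma_2)\) and a function \(\beta\) such
that
\[
D(t)=\beta(t)\,Q(t),\qquad 0<\beta(t)\le\frac1{1-t}\qquad(0<t<1).
\]
\end{proposition}

\begin{proof}
For \(y\in[0,1]\), let \(N_i(y)\) be the number of probabilities of \(H_i\) that exceed \(y\). The
difference \(N=N_1-N_2\) is a nonzero right-continuous step function with
\(\|N\|_1\le\sigma_1+\sigma_2\). Since \(\log(1-pt)=-\int_0^p(1/t-y)^{-1}dy\),
\begin{equation}\label{eq:logratio}
\log H_1(t)-\log H_2(t)=-\Cau N(1/t),\qquad 0<t<1 .
\end{equation}

\emph{Step 1: each sign change of \(N\) requires a device in both networks.}
Let \(q_0=\sup\{y:N(y)\ne0\}\). After exchanging \(H_1\) and \(H_2\) if necessary, the left limit
\(N(q_0-)\) is positive. Define
\[
q_j=\sup\{y<q_{j-1}:(-1)^jN(y)>0\}
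\]
as long as this set is nonempty. We obtain \(q_0>q_1>\dots>q_r>0\), with \(r\ge0\) and
\((-1)^jN(q_j-)>0\). The polynomial \(P(y)=\prod_{j=1}^r(y-q_j)\) satisfies \(PN\ge0\).

We claim that \(\min_iN_i(q_j-)\ge j\) for \(0\le j\le r\). This is clear for \(j=0\). Suppose it
holds for some \(j<r\). The two counts at \(q_j-\) are different integers, so the larger is at least
\(j+1\). That count does not decrease from \(q_j-\) to \(q_{j+1}-\), where it has become the smaller
one. This proves the claim.

Hence, for \(1\le j\le r\), the \(j\)-th largest probability in each network is at least \(q_j\).
Consequently
\begin{equation}\label{eq:dominate}
0<H_i(t)\le\prod_{j=1}^r(1-q_jt)=t^rP(1/t),\qquad 0<t<1,\quad i=1,2 .
\end{equation}

\emph{Step 2: the polynomial \(Q\).}
Lemma~\ref{lem:factor} gives \(P\,\Cau N=R\,\Cau\mu\) with \(R\ne0\) and \(\deg R\le r\). Put
\(Q(t)=-t^rR(1/t)\). By the mean value theorem, \(D=\Lambda\,(\log H_1-\log H_2)\), where
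\(\Lambda(t)\) lies between \(H_1(t)\) and \(H_2(t)\). By \eqref{eq:logratio}, \(D=\beta Q\) with
\[
\beta(t)=\frac{\Lambda(t)}{t^rP(1/t)}\int\frac{t\,d\mu(y)}{1-ty}.
\]
The first factor lies in \((0,1]\) by \eqref{eq:dominate}, and the second lies in
\((0,1/(1-t)]\).

\emph{Step 3: the Mahler measure of \(Q\).}
For a positive measure \(\nu\ne0\) on \([0,1]\), let
\(F_\nu(w)=\frac{1-w^2}{4w}\,\Cau\nu(\zeta(w))\). By \eqref{eq:jouk},
\[
F_\nu(w)=\frac12\int\Bigl(\frac{1+we^{i\theta}}{1-we^{i\theta}}
+\frac{1+we^{-i\theta}}{1-we^{-i\theta}}\Bigr)d\nu(y).
\]
So \(F_\nu\) is analytic with positive real part in the unit disc, and \(F_\nu(0)\) is the mass of
\(\nu\). Since \(|F_\nu|^{1/2}\le\sqrt2\,\operatorname{Re}F_\nu^{1/2}\), the mean of
\(|F_\nu|^{1/2}\) over a circle \(|w|=\tau<1\) is at most \((2F_\nu(0))^{1/2}\).

Let \(F_+\) and \(F_-\) correspond to the positive and negative parts of \(N\), with \(F_-=0\) if
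\(N\ge0\). Then
\[
R\circ\zeta=(P\circ\zeta)\,\frac{F_+-F_-}{F_\mu}.
\]
We take geometric means of absolute values over \(|w|=\tau\). The mean of \(P\circ\zeta\) is
\((4\tau)^{-r}\) by \eqref{eq:jouk}. The mean of \(F_\mu\) is \(F_\mu(0)=1\), because \(F_\mu\) has no
zeros. By Jensen's inequality and \(|F_+-F_-|^{1/2}\le|F_+|^{1/2}+|F_-|^{1/2}\), the mean of
\(F_+-F_-\) is at most
\[
\bigl(\sqrt{2F_+(0)}+\sqrt{2F_-(0)}\bigr)^2\le4\|N\|_1 .
\]
The geometric mean of the rational function \(R\circ\zeta\) is continuous in \(\tau\). Letting
\(\tau\to1\), we get
\[
\M(Q)=4^r\exp\int\log|R|\,d\alpha\le4\|N\|_1\le4(\sigma_1+\sigma_2).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:rigid}
If \eqref{eq:orth} holds, then \(\|(1-t)D\|_2\le16\,(\sigma_1+\sigma_2)\,e^{-\gamma(k-1)}\).
\end{proposition}

\begin{proof}
Put \(f=(1-xt)D\) and \(I=\bigl(\int_0^1(1-t)(1-xt)D^2\,dt\bigr)^{1/2}\), so that
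\(I\ge\|(1-t)D\|_2>0\). With \(Q\) from Proposition~\ref{prop:majorant},
\[
Qf=(1-xt)D^2/\beta\ge(1-t)(1-xt)D^2 .
\]
We apply Lemma~\ref{lem:factor} again, now to \(Q\) and \(f\), and obtain a new pair \(R,\mu\) with
\(Q\,\Cau f=R\,\Cau\mu\). By Lemma~\ref{lem:mahler},
\begin{equation}\label{eq:I2}
I^2\le\int_0^1Qf\,dt=\int R\,d\mu\le\M(R).
\end{equation}

Let \(u>1\) and \(U(t)=(1-t)T_{k-1}^*(t)\). The polynomial \((U(u)-U(t))/(u-t)\) has degree \(k-1\)
in \(t\), so it is orthogonal to \(f\). By Cauchy--Schwarz,
\[
|U(u)\,\Cau f(u)|=\Bigl|\int_0^1\frac{U(t)f(t)}{u-t}\,dt\Bigr|
\le I\Bigl(\int_0^1\frac{dt}{(u-t)^2}\Bigr)^{1/2}=\frac{I}{\sqrt{u(u-1)}} .
\]
Moreover \(|U(u)|\ge\frac12(u-1)\rho(1/u)^{k-1}\) by \eqref{eq:cheb}, and \(\Cau\mu(u)\ge1/u\). Hence
\[
|R(u)|\le2I\,|Q(u)|\,u^{1/2}(u-1)^{-3/2}\rho(1/u)^{-(k-1)} .
\]
By Lemma~\ref{lem:mahler} and \eqref{eq:catalan}, \(\M(R)\le4I\,\M(Q)\,e^{-\gamma(k-1)}\). Inserting
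this into \eqref{eq:I2} and dividing by \(I\) completes the proof.
\end{proof}

\subsection{The upper bound}

\begin{proposition}\label{prop:upper}
There is an absolute constant \(K\) such that any two networks with the same anchor values have target
values \(\phi_0,\phi_0'\) satisfying
\[
|\phi_0-\phi_0'|\le Kk^4e^{-\gamma k}\,\Omega(a,x)\,\min\{\phi_0,\phi_0'\}.
\]
\end{proposition}

\begin{proof}
We may assume \(H_1\ne H_2\) and \(\sigma_1\le\sigma_2\). Condition \eqref{eq:orth} with \(m=0\) and
the bounds \eqref{eq:size} give
\[
\frac1{2+\sigma_1}\le\int_0^1(1-xt)H_1\,dt=\int_0^1(1-xt)H_2\,dt\le\frac1{\sigma_2},
\]
so \(\sigma_2\le\sigma_1+2\). Also by \eqref{eq:size}, both target values are at least
\(x/(1+k+\sigma_2)\). By Lemma~\ref{lem:reduce}, it suffices to prove
\begin{equation}\label{eq:goal}
(1+k+\sigma_2)\,\rho(x)^k\Bigl|\int_0^1D\,dt\Bigr|=O(k^4e^{-\gamma k})
\end{equation}
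with an absolute implied constant.

\emph{Case 1: small totals, \(\sigma_1<16k\).}
Here \(\sigma_2<18k\). The coefficient of \(t^m\) in \(D\) is, up to sign, a difference of two
elementary symmetric polynomials, each lying in \([0,\sigma_2^m/m!]\). Let \(d=98k\), so that
\(d>2e\sigma_2\), and let \(D_d\) be the Taylor polynomial of \(D\) of degree \(d\). Then
\[
\|D-D_d\|_\infty\le\sum_{m>d}(e\sigma_2/m)^m\le2^{-d}\le e^{-\gamma k}.
\]
Lemma~\ref{lem:nik} with weight \((1-t)^2\), applied to \(D_d\), and Proposition~\ref{prop:rigid} give
\[
\|D\|_2\le2^{-d}+2\sqrt2\,(d+1)^2\bigl(\|(1-t)D\|_2+2^{-d}\bigr)=O(k^3e^{-\gamma k}).
\]
Taking \(U=T_k^*\) in \eqref{eq:repro} gives \(\rho(x)^k|\int_0^1D\,dt|\le2\|D\|_2\). Since
\(1+k+\sigma_2\le20k\), \eqref{eq:goal} follows.

\emph{Case 2: large totals, \(\sigma_1\ge16k\).}
Take \(U=t^k\) in \eqref{eq:repro}. We have \(|D|\le e^{-\sigma_1t}\), \(x\rho(x)\le4\) and
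\(k!\le e\sqrt k\,(k/e)^k\). Therefore
\[
\rho(x)^k\Bigl|\int_0^1D\,dt\Bigr|\le\frac{4^kk!}{\sigma_1^{k+1}}\le\frac{e\sqrt k}{\sigma_1}\,(4e)^{-k}.
\]
Now \(4e>10.8>e^\gamma\) and \(1+k+\sigma_2\le2\sigma_1\), so \eqref{eq:goal} holds in this case too.
\end{proof}

\subsection{The lower bound}\label{sec:lower}

Fix an integer \(\ell\ge0\). Let \(Y\) be an orthogonal polynomial of degree \(k\) for the weight
\(t^{\ell+1}(1-xt)\) on \([0,1]\), scaled so that \(\int_0^1t^{\ell+1}Y^2\,dt=1\). Its zeros lie in
\((0,1)\). Put
\[
Z=t^{\ell+1}Y,\qquad B=\bigl(2(k+1)^2\bigr)^{(\ell+2)/2}.
\]
Lemma~\ref{lem:nik} gives \(\|Y\|_\infty\le B\). The polynomial \(Z\) satisfies \eqref{eq:orth} in
place of \(D\), and hence also \eqref{eq:repro}. The choice \(U=Y\) gives
\(Y(1/x)\int_0^1Z\,dt=1\). By \eqref{eq:cheb} and \eqref{eq:catalan},
\begin{equation}\label{eq:Z}
\rho(x)^k\Bigl|\int_0^1Z\,dt\Bigr|\ge\frac1B,\qquad \M(Z)\le4^{\ell+1}Be^{\gamma k}.
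\end{equation}
It remains to realize a large multiple of \(Z\) as a difference of two networks.

\begin{proposition}\label{prop:lower}
There are two networks, each with \(k+\ell+1\) hidden players, that have the same anchor values and
the same power sums \(\sum_jp_j^m\) for \(1\le m\le\ell\), and whose target values differ by at least
\[
4^{-\ell}B^{-2}\,x\,e^{-\gamma k}\,\Omega(a,x).
\]
\end{proposition}

\begin{proof}
Let \(t_m\in[0,1)\) be the \(k+\ell+1\) zeros of \(Z\), listed with multiplicity. Put
\(A(s)=\prod_m(\sqrt{1-t_m}+s)\) and
\[
H_\pm(t)=\Bigl(\frac{A(s)\pm A(-s)}{A(1)}\Bigr)^2,\qquad t=1-s^2 .
\]
The right-hand sides are even in \(s\), so \(H_\pm\) are polynomials in \(t\) of degree at most
\(k+\ell+1\). Some \(t_m\) is \(0\), so \(A(-1)=0\) and \(H_\pm(0)=1\). If \(\operatorname{Re}s>0\),
then \(|A(s)|>|A(-s)|\). Hence the zeros of \(A(s)\pm A(-s)\) lie on the imaginary axis, and the zeros
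of \(H_\pm\) lie in \([1,\infty)\). Thus \(H_\pm\in\HH\). We add players of probability \(0\), if
needed, to reach \(k+\ell+1\) hidden players.

We have \(A(s)A(-s)=\prod_m(t-t_m)\), and the Mahler measure of this polynomial is \(A(1)^2\) by
Lemma~\ref{lem:mahler}. Therefore
\[
H_+-H_-=\frac{4A(s)A(-s)}{A(1)^2}=\pm\frac{4Z}{\M(Z)} .
\]
Lemma~\ref{lem:reduce} and \eqref{eq:Z} give the statements on the anchor and target values. Since
\(t^{\ell+1}\) divides \(H_+-H_-\), the first \(\ell\) elementary symmetric polynomials of the hidden
probabilities agree. By Newton's identities, so do the first \(\ell\) power sums.
\end{proof}

\subsection{The minimax error}

\begin{theorem}[Recovery from \(k\) exact anchors]\label{thm:main}
For all \(k\ge1\), all distinct \(a_1,\dots,a_k\in(0,1]\) and all \(x\in(0,1]\),
\[
\frac{1}{8(k+1)^4}\,e^{-\gamma k}\,\Omega(a,x)\ \le\ \E(a,x)\ \le\ Kk^4\,e^{-\gamma k}\,\Omega(a,x),
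\]
where \(K\) is an absolute constant. If the rule is also told the number of players and the first
\(\ell\) power sums of their probabilities, the same bounds hold with \(8(k+1)^4\) replaced by
\(8^{\ell+1}(k+1)^{2\ell+4}\).
\end{theorem}

\begin{proof}
For the upper bound, let the rule choose any network with the given anchor values and report its
target value. Proposition~\ref{prop:upper} bounds the error.

For the lower bound, every rule gives the same answer on the two networks of
Proposition~\ref{prop:lower}. On one of them its error is at least half the gap between the target
values. Finally \(\phi_0\le x\) and \(2\cdot4^\ell B^2=8^{\ell+1}(k+1)^{2\ell+4}\).
\end{proof}

The estimators of Wei and Wei (2025) use side information of this kind: two power sums for large
totals, and \(\ell\) of them for a Bonferroni expansion of order \(\ell\). For fixed \(\ell\), such
information cannot improve the worst-case exponential rate in \(k\).

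\subsection{Limits of this analysis}

The exponential rate is exact, but the powers of \(k\) are not optimized and the constant \(K\) from
the proof is large. The optimal rule must find a network that fits the anchor values. We give no
efficient algorithm for this step, and we do not analyse its sensitivity to errors in those values.
The lower bounds concern anchors whose probabilities are fixed before the hidden players are chosen.

\section{Choice of the anchors and an explicit rule}\label{sec:choice}

\subsection{The best placement}

Let \(V(x)=x^kT_k^*(1/x)\). This is a polynomial of degree \(k\) whose zeros lie in \((1,\infty)\). By
\eqref{eq:cheb},
\begin{equation}\label{eq:V}
\tfrac12(1+\sqrt{1-x})^{2k}\le V(x)\le(1+\sqrt{1-x})^{2k},\qquad 0\le x\le1 .
\end{equation}
Define
\[
\lambda_j(x)=\frac{V(a_j)}{V(x)}\prod_{i\ne j}\frac{x-a_i}{a_j-a_i},\qquad
\Delta(a)=\frac{\prod_{i<j}|a_i-a_j|}{\prod_jV(a_j)} .
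\]

\begin{lemma}\label{lem:fekete}
Let \(X\subseteq[0,1]\) be compact with at least \(k\) points, and let \(a\) maximize \(\Delta\) over
\(X^k\). Then for all \(x\in X\) and all \(j\),
\[
|\lambda_j(x)|\le1,\qquad \Omega(a,x)\le4(k+1)e^{-\gamma k}.
\]
\end{lemma}

\begin{proof}
Replacing \(a_j\) by \(x\) multiplies \(\Delta\) by \(|\lambda_j(x)|\), which gives the first bound.

Write \(x=\frac12(1+\cos\theta)\), and write the zeros of \(V\) as \(\zeta(r_j)\) with \(0<r_j<1\). By
\eqref{eq:jouk}, \(V(x)=g\,|h(e^{i\theta})|^2\) with \(h(w)=\prod_j(1-r_jw)\) and a constant \(g>0\).
Equations \eqref{eq:catalan} and \eqref{eq:pot} give
\begin{equation}\label{eq:mean}
\int\log\bigl((1+\sqrt{1-x})^2\bigr)\,d\alpha(x)=\gamma-\log4 .
\end{equation}
Hence \(g=\exp\int\log V\,d\alpha\ge\frac12(e^\gamma/4)^k\). Since \(\cos k\theta=T_k^*(x)\) has leading
coefficient \(4^k/2\), the function
\[
P(x)=\frac{2\cdot4^{-k}}{1+\prod_jr_j^2}\operatorname{Re}\bigl(e^{-ik\theta}h(e^{i\theta})^2\bigr)
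\]
is a monic polynomial of degree \(k\). On \([0,1]\) it satisfies
\(|P|\le2\cdot4^{-k}V/g\le4e^{-\gamma k}V\). Subtracting from \(P\) its Lagrange interpolant at the
anchors gives
\[
\frac{\prod_j(x-a_j)}{V(x)}=\frac{P(x)}{V(x)}-\sum_j\lambda_j(x)\frac{P(a_j)}{V(a_j)} .
\]
For \(x\in X\) the right-hand side is at most \(4(k+1)e^{-\gamma k}\) in absolute value. The second
bound now follows from \eqref{eq:V}.
\end{proof}

\begin{theorem}[Optimal anchors]\label{thm:design}
\begin{enumerate}
\item[(a)] Let \(\E_k=\inf_a\sup_{0<x\le1}\E(a,x)\), where the infimum is over distinct
\(a_1,\dots,a_k\in(0,1]\). Then
\[
\frac{e^{-2\gamma k}}{8(k+1)^4}\le\E_k\le4Kk^4(k+1)\,e^{-2\gamma k}.
\]
Thus \(\E_k^{1/k}\to e^{-16G/\pi}\). As \(\varepsilon\to0\), the least \(k\) with \(\E_k\le\varepsilon\)
is \(\frac{\pi}{16G}\log\frac1\varepsilon+O(\log\log\frac1\varepsilon)\).
\item[(b)] Every network with at least \(k\) distinct positive probabilities contains \(k\) anchors
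such that \(\E(a,p_i)\le4Kk^4(k+1)e^{-2\gamma k}\) for every other player with \(p_i>0\).
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:pot} and \eqref{eq:mean}, \(\int\log\Omega(a,x)\,d\alpha(x)=-\gamma k\) for every \(a\).
So \(\sup_x\Omega(a,x)\ge e^{-\gamma k}\), and Theorem~\ref{thm:main} gives the lower bound in (a).

The upper bounds follow from Theorem~\ref{thm:main} and Lemma~\ref{lem:fekete}. For (b), take \(X\) to
be the set of positive probabilities in the network. For (a), take \(X=[0,1]\). An anchor at \(0\) can
be approached by positive ones, since \(\sup_x\Omega(a,x)\) is continuous in \(a\).
\end{proof}

\subsection{Linear rules}

\begin{theorem}[An explicit rule and the cost of linearity]\label{thm:linear}
Let \(a_1,\dots,a_k\in(0,1]\) be distinct and let \(x\in(0,1]\).
\begin{enumerate}
\item[(a)] For every choice of hidden players, the rule
\[
\hat\phi_0=x\sum_{j=1}^k\lambda_j(x)\,\frac{\phi_j}{a_j}
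\]
satisfies \(|\hat\phi_0-\phi_0|\le2(k+1)\,\Omega(a,x)\,\phi_0\). For the anchors of
Lemma~\ref{lem:fekete} and \(x\in X\), its relative error is at most \(8(k+1)^2e^{-\gamma k}\).
\item[(b)] Every rule that is affine in \((\phi_1,\dots,\phi_k)\) has worst-case relative error at
least
\[
\frac{(3+2\sqrt2)^{-k}}{8(k+1)^4}\,\Omega(a,x).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If \(x=a_j\) for some \(j\), the rule is exact by symmetry. Otherwise we use the identity
\[
W(t)-\frac{\prod_j(x-a_j)}{V(x)}\,T_k^*(t)=\sum_j\lambda_j(x)\,(1-xt)\frac{W(t)}{1-a_jt}.
\]
It holds because both sides have degree at most \(k\) and agree at the \(k+1\) points
\(1/x,1/a_1,\dots,1/a_k\). Multiply by \(xH\) and integrate. By \eqref{eq:values},
\begin{equation}\label{eq:linerr}
\phi_0-\hat\phi_0=x\,\frac{\prod_j(x-a_j)}{V(x)}\int_0^1HT_k^*\,dt .
\end{equation}
By \eqref{eq:V}, this is at most \(2x\,\Omega(a,x)\int_0^1H\,dt\) in absolute value. Both \(H\) and
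\(W\) are nonincreasing, and \(W\ge(1-t)^k\). Chebyshev's integral inequality therefore gives
\(\phi_0\ge\frac{x}{k+1}\int_0^1H\,dt\), which proves the first bound. The second follows from
Lemma~\ref{lem:fekete}.

(b) Take \(Z\) from Section~\ref{sec:lower} with \(\ell=0\), so that \(B=2(k+1)^2\). Write
\(Z=\sum_{m=0}^{k+1}c_m(1-t)^m\). Then \(\sum_mc_m=Z(0)=0\). As a polynomial in \(1-t\), \(Z\) has only
positive zeros, so the \(c_m\) alternate in sign. By \eqref{eq:cheb},
\[
\sum_m|c_m|=|Z(2)|\le2B\rho(\tfrac12)^k=2B(3+2\sqrt2)^k .
\]
Let \(\delta_m\) be the error of the rule when \(H=(1-t)^m\). In \(\sum_mc_m\delta_m\), the constant
term of the rule cancels because \(\sum_mc_m=0\). The anchor terms cancel because \(Z\) satisfies
\eqref{eq:orth}. By \eqref{eq:repro} and \eqref{eq:Z},
\[
\Bigl|\sum_mc_m\delta_m\Bigr|=x\Bigl|\int_0^1ZW\,dt\Bigr|\ge\frac{x\,\Omega(a,x)}{B}.
\]
So some \(|\delta_m|\) is at least \(x\,\Omega(a,x)(3+2\sqrt2)^{-k}/(2B^2)\), and \(\phi_0\le x\).
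\end{proof}

\begin{remark}
We have \(e^\gamma/(3+2\sqrt2)>1.76\). So for \(x\notin\{a_1,\dots,a_k\}\) and large \(k\), every
affine rule is worse than the optimal rule by a factor of at least \(1.76^k\). On the other hand, the
rule in (a) costs only \(O(k)\) operations per target after \(O(k^2)\) preprocessing. On the anchors of
Lemma~\ref{lem:fekete} it is also stable: errors of at most \(\eta\) in the numbers \(\phi_j/a_j\)
change \(\hat\phi_0/x\) by at most \(k\eta\) for \(x\in X\).
\end{remark}

\section{Worked Examples}\label{sec:examples}

\subsection{Networks that the anchors cannot distinguish}

Let \(k=1\), \(x=1\) and \(\ell=0\). Then \(Y\) is proportional to \(t-\frac12\), and
Proposition~\ref{prop:lower} gives
\[
H_+=\bigl(1-(2-\sqrt2)t\bigr)^2,\qquad H_-=1-t .
\]
One network hides two devices of probability \(2-\sqrt2\), and the other hides one device that is
always active. The anchor has value \(a_1/3\) in both, while the target values differ by
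\((1-a_1)(3-2\sqrt2)/6\).

Table~\ref{tab:gaps} continues the construction for \(x=1\). The gap is of the order
\(e^{-\gamma k}\Omega(a,1)\) already for small \(k\).

\begin{table}[htbp]
\centering
\caption{Gap between the target values of the two networks, divided by
\(\Omega(a,1)=\prod_j(1-a_j)\).}
\label{tab:gaps}
\begin{tabular}{@{}clccc@{}}
\toprule
\(k\) & \(Y\), up to a constant & Scaled gap & \(e^{-\gamma k}\) & Ratio\\
\midrule
1 & \(t-\frac12\) & \(2.86\times10^{-2}\) & \(9.71\times10^{-2}\) & 0.29\\[2pt]
2 & \(t^2-t+\frac15\) & \(2.09\times10^{-3}\) & \(9.42\times10^{-3}\) & 0.22\\[2pt]
3 & \((t-\frac12)(t^2-t+\frac17)\) & \(1.68\times10^{-4}\) & \(9.14\times10^{-4}\) & 0.18\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The linear rule on three players}

Consider the network \(p=(\frac12,\frac13,\frac16)\) of Wei and Wei (2025). Take the anchors
\(\frac12\) and \(\frac16\), whose values are \(\frac{83}{216}\) and \(\frac{23}{216}\). Here
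\(V(x)=x^2-8x+8\). For \(x=\frac13\) the linear rule returns \(0.23091\), without using the fact that
no other players exist. The true value is \(\frac{25}{108}\approx0.23148\). The difference is
\(\frac1{1764}\), in agreement with \eqref{eq:linerr}.

\section{Appendix I. An elementary proof of the factorization lemma}

We prove Lemma~\ref{lem:factor}. Let \(d\nu=Pf\,dy\), a nonzero positive measure. Then
\[
P\,\Cau f=P_0+\Cau\nu,\qquad P_0(z)=\int_0^1\frac{P(z)-P(y)}{z-y}\,f(y)\,dy .
\]
Here \(P_0\) is a real polynomial of degree less than \(\deg P\), and \(P_0=0\) if \(P\) is constant.

Choose nonzero, finitely supported positive measures \(\nu_n\) on \([0,1]\) that converge weakly to
\(\nu\). Fix \(n\), and let \(y_1<\dots<y_m\) be the atoms of \(\nu_n\). On each interval
\((y_i,y_{i+1})\), the rational function \(P_0+\Cau\nu_n\) runs from \(+\infty\) to \(-\infty\), so it
has a zero \(z_i\) there. Its numerator has degree at most \(m+\deg P-1\). Hence
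\[
P_0(z)+\Cau\nu_n(z)=R_n(z)\,\frac{\prod_{i=1}^{m-1}(z-z_i)}{\prod_{i=1}^m(z-y_i)}
\]
for a real polynomial \(R_n\) with \(\deg R_n\le\deg P\).

By interlacing, the fraction on the right has positive residues. They sum to \(1\), because the
fraction is asymptotic to \(1/z\) at infinity. So the fraction equals \(\Cau\mu_n\) for a probability
measure \(\mu_n\) on \([0,1]\). Comparing residues gives \(d\nu_n=R_n\,d\mu_n\).

Pass to a subsequence along which \(\mu_n\) converges weakly to a probability measure \(\mu\). The
function \(\Cau\mu\) has no zero outside \([0,1]\). Indeed, its imaginary part is nonzero for nonreal
\(z\), and for real \(z\notin[0,1]\) its integrand has constant sign. Therefore
\(R_n=(P_0+\Cau\nu_n)/\Cau\mu_n\) converges at every point outside \([0,1]\). The degrees are bounded,
so the coefficients of \(R_n\) converge to those of a real polynomial \(R\) with
\(\deg R\le\deg P\). In the limit,
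\[
P\,\Cau f=R\,\Cau\mu,\qquad \int_0^1Pf\,dy=\lim_n\int R_n\,d\mu_n=\int R\,d\mu .
\]
This proves the lemma. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Bennett, H., De, A., Servedio, R.\,A., and Vlatakis-Gkaragkounis, E.-V. (2020). Reconstructing
weighted voting schemes from partial information about their power indices. arXiv:2007.09599.

Daskalakis, C., and Papadimitriou, C. (2015). Sparse covers for sums of indicators.
\emph{Probability Theory and Related Fields} 162.

Derkach, V., Hassi, S., and de Snoo, H. (1999). Operator models associated with Kac subclasses of
generalized Nevanlinna functions. \emph{Methods of Functional Analysis and Topology} 5.

Diakonikolas, I., Kane, D.\,M., and Stewart, A. (2015). Optimal learning via the Fourier transform for
sums of independent integer random variables. arXiv:1505.00662.

Dijksma, A., Langer, H., Luger, A., and Shondin, Yu. (2000). A factorization result for generalized
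Nevanlinna functions of the class \(N_\kappa\). \emph{Integral Equations and Operator Theory} 36.

Duren, P.\,L. (1970). \emph{Theory of \(H^p\) Spaces}. Academic Press.

Jia, R., et al.\ (2019). Efficient task-specific data valuation for nearest neighbor algorithms.
\emph{Proceedings of the VLDB Endowment} 12.

Littlechild, S.\,C., and Owen, G. (1973). A simple expression for the Shapley value in a special case.
\emph{Management Science} 20.

Micchelli, C.\,A., and Rivlin, T.\,J. (1977). A survey of optimal recovery. In \emph{Optimal
Estimation in Approximation Theory}. Plenum.

Mohammadi, M., Reznikov, G., Sinitcyn, P., Muandet, K., and Chau, S.\,L. (2026). QuadraSHAP:
\(\epsilon\)-exact Shapley values for product games in logarithmic parallel time. arXiv:2605.05870.

Owen, G. (1972). Multilinear extensions of games. \emph{Management Science} 18.

Saff, E.\,B., and Totik, V. (1997). \emph{Logarithmic Potentials with External Fields}. Springer.

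Shapley, L.\,S. (1953). A value for \(n\)-person games. In \emph{Contributions to the Theory of Games
II}. Princeton University Press.

Szeg\H o, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.

Uribarri, G., and Matakos, A. (2026). The price of exact Shapley values: lower bounds by interaction
order, deterministic rules, and ArraySHAP. arXiv:2612.00325.

Wei, J.\,D., and Wei, G. (2025). An anchor-and-propagate scheme for certified \(O(n^2)\) computation of
Shapley vectors in cooperative product games. arXiv:2510.07572.

Wu, J., et al.\ (2026). Bounding Shapley shares in redundant teams by solo, removal and half-team
trials. arXiv:2604.14386.

\endgroup

\end{document}
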